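# Limits of tractability for the least-squares electoral model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's electoral model computes a soft clustering efficiently when the distance function is Lipschitz continuous and the parties are conservative enough. His analysis excludes the squared Euclidean distance, for which he anticipated NP-hardness. We determine how far tractability extends in this case.

Let $\tau$ be the tolerance of the $K$ parties, $\mu$ the volatility of the voters, and $\sigma^2$ the largest directional second moment of the data about the core of a party. If $\sigma^2/\mu<2/\tau$, then the elections converge linearly to a unique equilibrium. Now fix $\tau<\infty$ and $K\ge2$, and allow $\sigma^2/\mu$ to reach any constant above $2/\tau+2/K$. Then it is NP-hard to approximate the minimum of the potential within a constant multiple of $\mu$. Even finding an arbitrary approximate equilibrium is CLS-hard, if the weights of the voters and the accuracy are given in binary. Thus $2/\tau$ is the exact threshold among bounds independent of $K$.

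For two parties with cores at the mean of the data, which includes ordinary soft 2-means, the exact threshold for global minimization is $2/\tau+1$. In an interval above it, the best randomized polynomial-time approximation ratio for the gain over the trivial clustering is exactly $1/3$, unless NP $\subseteq$ BPP.

**Keywords:** soft clustering, electoral models, EM algorithm, computational thresholds, hardness of approximation, CLS.

## 1 Introduction

**Motivation.** In the electoral model of Nesterov [11], data points are voters and cluster centers are parties. Voters follow a logit rule with volatility $\mu$. Each party moves towards its supporters, and pays a penalty with coefficient $1/\tau$ for leaving its core values. (Our $\tau$ is the individual tolerance $\hat\tau$ of [11].) If the distance function is convex and 1-Lipschitz, and $\tau<\mu$, then repeated elections converge linearly to a unique equilibrium.

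This result does not cover the most common distance, $\frac12\|v-x\|^2$. For this choice the responses of the parties have a closed form, and the elections are the EM algorithm for an equal-weight spherical Gaussian mixture with Gaussian priors on the means. Footnote 3 of [11] excludes this case, and Section 5 of [11] suggests that its global minimization is NP-hard. One can still restrict the distance to a region of diameter $D$ containing the voters and the cores, which gives the stability condition $\tau D^2<\mu$. However, for data in $\mathbb R^m$ the value $D^2$ can be $m$ times larger than the variance in any direction.

We show that directional second moments govern both the stability and the complexity of this model. A condition on these moments guarantees linear convergence. If its constant is increased by any amount, then for all sufficiently large fixed $K$ the model becomes computationally hard. This remains true if we give up global optimality and ask for any fixed point of the elections to high accuracy.

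Hard 2-means is NP-hard [1]. Tosh and Dasgupta [13] derived from hard $K$-means the NP-hardness of maximum likelihood estimation for spherical Gaussian mixtures, with the variance among the unknowns. These results do not locate the volatility at which hardness begins. Rose, Gurewitz and Fox [12] found that, in the absence of cores, the trivial soft clustering loses local stability when $\mu$ falls below the top eigenvalue of the covariance matrix. Our results imply that for two clusters this is also the exact point where global minimization becomes NP-hard. A spectral hardness threshold of a similar kind is known for sampling from Ising models [6].

Our reductions start from two published results: hardness of KKT points of quadratic programs [5], and hardness of Smooth Label Cover [8]. The subspace and the decoding argument in Section 6 are due to Guruswami, Raghavendra, Saket and Wu [8] and to Briët, Regev and Saket [3]. Gaussian rounding, with a Gaussian moment as the optimal constant, appears for the $L_p$ Grothendieck problem in [8, 9]. Our objective is not homogeneous and has a free midpoint, so its rounding requires different inequalities.

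**Contents.** Section 2 describes the model. In Section 3 we prove stability for $\sigma^2/\mu<2/\tau$. In Section 4 we embed a simple class of functions into the model, and deduce that stability can fail above $2/\tau+2/K$. In the same range, Section 5 proves CLS-hardness of finding an equilibrium for weighted voters, and Section 6 proves NP-hardness of approximate global minimization for unweighted voters. For fixed $K$ and general cores, we do not settle the interval between $2/\tau$ and $2/\tau+2/K$. Section 7 treats two parties with cores at the mean. There we find the exact threshold, and the optimal approximation ratio near it.

**Notation and generalities.** The norm $\|\cdot\|$ is Euclidean for vectors and tuples of vectors, and spectral for linear operators. We write $\Delta_K$ for the standard simplex, $\eta(p)=\sum_kp^{(k)}\ln p^{(k)}$, and $z_+=\max\{z,0\}$. The letter $\xi$ denotes a standard Gaussian variable.

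The product formula for the hyperbolic cosine gives, with $a_j=\pi^2(j-\frac12)^2$,

$$
\ln\cosh\sqrt t=\sum_{j\ge1}\ln\Big(1+\frac t{a_j}\Big)=t\,\chi(t),\qquad \chi(t)=\sum_{j\ge1}\int_0^1\frac{ds}{a_j+st}. \tag{1.1}
$$

Hence $\ln\cosh\sqrt t$ is concave for $t\ge0$, and $\chi$ is strictly convex and strictly decreasing, with $\chi(0)=\frac12$. We also use the function

$$
\psi(t)=\tfrac12t^2-\ln\cosh t=\tfrac1{12}t^4-\tfrac1{45}t^6+O(t^8). \tag{1.2}
$$

The remainder estimate is uniform on $\mathbb R$. By (1.1), $\psi(t)/t^2$ increases strictly from zero for $t>0$.

## 2 Least-squares electoral model

The voters have opinions $v_1,\dots,v_N\in\mathbb R^m$ and weights $w_i>0$ with sum one. We denote the weighted average over the voters by $\mathbb E$. In [11] all weights are equal; rational weights describe groups of identical voters. The parties have cores $c_1,\dots,c_K$ and positions $X=(x_1,\dots,x_K)$. For a voting matrix $P\in\Delta_K^N$, the potential is

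$$
\Phi(X,P)=\frac1{2\tau}\sum_k\|x_k-c_k\|^2+\mathbb E\Big[\frac12\sum_kp^{(k)}\|v-x_k\|^2+\mu\eta(p)\Big].
$$

Its partial minimizers $P_*(X)$ and $X_*(P)$ are given by

$$
p_i^{(k)}=\frac{e^{-\|v_i-x_k\|^2/2\mu}}{\sum_je^{-\|v_i-x_j\|^2/2\mu}},\qquad x_k=\frac{c_k/\tau+\mathbb E[p^{(k)}v]}{1/\tau+q_k},\qquad q_k=\mathbb E\,p^{(k)}. \tag{2.1}
$$

The sequential elections are

$$
X_t=X_*(P_t),\qquad P_{t+1}=P_*(X_t),\qquad t\ge0. \tag{2.2}
$$

Each round costs $O(KmN)$ operations. As in [11], the system is *stable* if this process has a limit independent of the starting point.

Eliminating $P$, we obtain

$$
F(X)=\frac1{2\tau}\sum_k\|x_k-c_k\|^2-\mu\,\mathbb E\ln\sum_ke^{-\|v-x_k\|^2/2\mu},\qquad F^*=\min_XF(X).
$$

With $P=P_*(X)$, its gradient is

$$
\nabla_kF(X)=(1/\tau+q_k)x_k-c_k/\tau-\mathbb E[p^{(k)}v]. \tag{2.3}
$$

We call $X$ an *$\epsilon$-equilibrium* if $\|X_*(P_*(X))-X\|\le\epsilon$. In this case $\|\nabla F(X)\|\le(1+1/\tau)\epsilon$. The exact equilibria are the stationary points of $F$.

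Our results involve two quantities:

$$
\sigma^2=\max_k\max_{\|e\|=1}\mathbb E\langle v-c_k,e\rangle^2,\qquad \omega=\frac2\tau+\frac2K.
$$

Except in Section 7, the tolerance $\tau$ is finite.

## 3 A spectral condition for stability

The sensitivity of a party depends on the differences $v-x_k$, whereas $\sigma^2$ controls $v-c_k$. The next lemma connects them without loss.

**Lemma 1** *Let $X=X_*(P)$. Then for every $k$ and every unit vector $e$,*

$$
\mathbb E\big[4p^{(k)}(1-p^{(k)})\langle v-x_k,e\rangle^2\big]\le\sigma^2.
$$

**Proof:**
Put $p=p^{(k)}$, $u=\langle v-x_k,e\rangle$ and $y=\langle x_k-c_k,e\rangle$. By (2.1), $\mathbb E[pu]=y/\tau$. Averaging the identity

$$
(u+y)^2=4p(1-p)u^2+4puy+\big(y+(1-2p)u\big)^2,
$$

we get $\sigma^2\ge\mathbb E[4p(1-p)u^2]+4y^2/\tau$. $\square$

Write $\min_X\Phi(X,P)=H(P)-W(P)$, where $H(P)=\mu\,\mathbb E\,\eta(p)$ and

$$
W(P)=\sum_k\left[\frac{\|\mathbb E[p^{(k)}(v-c_k)]\|^2}{2(q_k+1/\tau)}-\frac12\mathbb E\big[p^{(k)}\|v-c_k\|^2\big]\right].
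$$

**Lemma 2** *For $\lambda=\tau\sigma^2/(2\mu)$, the function $\lambda H-W$ is convex on $\Delta_K^N$.*

**Proof:**
Let $P$ have positive entries, and let $X=X_*(P)$. Consider a direction $h$ with $\sum_kh_i^{(k)}=0$ for every voter. Put $Q_i=\sum_k(h_i^{(k)})^2/p_i^{(k)}$. The second derivative of $H$ along $h$ is $\mu\,\mathbb EQ$. By the Cauchy–Schwarz inequality and Lemma 1, that of $W$ is

$$
\sum_k\frac{\|\mathbb E[h^{(k)}(v-x_k)]\|^2}{q_k+1/\tau}\le\frac{\tau\sigma^2}4\,\mathbb E\sum_k\frac{(h^{(k)})^2}{p^{(k)}(1-p^{(k)})}. \tag{3.1}
$$

Since $h^{(k)}=-\sum_{j\ne k}h^{(j)}$, the Cauchy–Schwarz inequality also gives

$$
\frac{(h^{(k)})^2}{p^{(k)}(1-p^{(k)})}=\frac{(h^{(k)})^2}{p^{(k)}}+\frac{(h^{(k)})^2}{1-p^{(k)}}\le Q.
$$

Therefore $(h^{(k)})^2/(1-p^{(k)})\le p^{(k)}Q$, and the last sum in (3.1) is at most $2Q$. Thus (3.1) is at most $\lambda\mu\,\mathbb EQ$. $\square$

The convergence proof now follows the usual argument for relatively strongly convex functions [10].

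**Theorem 1** *If $\lambda=\tau\sigma^2/(2\mu)<1$, then the system is stable, and its equilibrium is the unique minimizer of $F$. If $P_0$ is the uniform voting matrix, then*

$$
F(X_t)-F^*\le\lambda^{t+1}\mu\ln K,\qquad t\ge0.
$$

**Proof:**
Let $(X^*,P^*)$ minimize $\Phi$. After one round all entries of the voting matrix are positive, so we may assume this for $P_0$. Let $D_t$ and $B_t$ be the Bregman distances of $H$ and $W$ at $P^*$, with base point $P_t$. Thus $D_t=\mu\,\mathbb E\sum_kp^{*(k)}\ln(p^{*(k)}/p_t^{(k)})$. By Lemma 2, $B_t\le\lambda D_t$.

The affine function $\Phi(X_t,\cdot)-H(\cdot)$ is tangent to $-W$ at $P_t$. Hence $\Phi(X_t,P^*)=F^*+B_t$. On the other hand, the logit formula gives $\Phi(X_t,P^*)=F(X_t)+D_{t+1}$. Consequently,

$$
F(X_t)-F^*+D_{t+1}\le\lambda D_t.
$$

It follows that $D_t\le\lambda^tD_0$, so $(X_t,P_t)\to(X^*,P^*)$ from every starting point. In particular, the minimizer is unique. For the uniform matrix, $D_0\le\mu\ln K$. $\square$

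## 4 Reduced potential

From now on $\mu=1$. This is a normalization: dividing all opinions, cores and positions by $\sqrt\mu$ turns $F/\mu$ into the potential of a system with unit volatility. We fix $K\ge2$ and a rational $\tau>0$.

For a fixed $\kappa>0$, consider functions of the form

$$
g(y)=\sum_l\pi_l\ln\cosh\big(\langle u_l,y\rangle+\beta_l\big)-\frac\omega2\|y-y_0\|^2,\qquad \pi_l>0,\quad\sum_l\pi_lu_lu_l^T\preceq\kappa I, \tag{4.1}
$$

where $y\in\mathbb R^n$. Splitting each term into two halves, we may assume that the terms come in pairs $\pm(u_l,\beta_l)$ of equal weight. Let $T\ge1$ be an upper bound for $\sum_l\pi_l$, $\max_l|\beta_l|$ and $\|y_0\|$.

For a large integer $L$, we define an electoral system in $\mathbb R^n\times\mathbb R^2$. It has the voters

$$
v_l=(L^3u_l,\;L^2+L\beta_l,\;L^2-L\beta_l)\quad\text{of weights }L^{-6}\pi_l,
$$

and the remaining weight $w_0$ is placed at the origin. The cores are $c_k=\frac{\tau\omega}2\bar x_k$, where

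$$
\bar x_1=(L^{-3}y_0,\,L^{-1},\,0),\qquad\bar x_2=(-L^{-3}y_0,\,0,\,L^{-1}),\qquad\bar x_k=0\quad(k>2).
$$

In this system a large majority is almost indifferent between the parties, while a small and remote minority chooses between the first two.

We write $x_k=(L^{-3}y_k,t_k)$ and $\bar x_k=(L^{-3}\bar y_k,\bar t_k)$, and put $y(X)=\frac12(y_1-y_2)$. In this section, the constants in $O(\cdot)$ are bounded by polynomials in $T$ that depend only on $\tau,K,\kappa$. The number $L$ is assumed to exceed such a polynomial.

**Lemma 3** *This system satisfies $\sigma^2\le\kappa+O(1/L)$ and has the following properties.*

1. *If $\|\nabla F(X)\|\le L^{-4}$, then $\|\nabla g(y(X))\|=O(L^{-1/2})$.*
2. *Suppose that $y_0=0$, all $\beta_l=0$, and $\sum_l\pi_l=1$. Then*
$$
F^*=\tfrac12\mathbb E\|v\|^2+\Gamma-L^{-6}\big(\max g+O(1/L)\big),
$$
*where $\Gamma$ depends only on $\tau,K,L$. Every minimizer $X$ of $F$ satisfies $g(y(X))\ge\max g-O(1/L)$.*

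**Proof:**
The first block of coordinates has second-moment matrix at most $\kappa I$. The last two coordinates have root mean square $O(1/L)$, and $c_k=O(1/L)$. This gives the bound on $\sigma^2$. We will also use the following consequence of (4.1):

$$
\Big\|\sum_l\pi_lr_lu_l\Big\|^2\le\kappa\sum_l\pi_lr_l^2,\qquad r_l\in\mathbb R. \tag{4.2}
$$

Let $\|\nabla F(X)\|\le L^{-4}$. By (2.3),

$$
(1/\tau+q_k)x_k=\tfrac\omega2\bar x_k+L^{-6}\sum_l\pi_lp_l^{(k)}v_l+O(L^{-4}). \tag{4.3}
$$

Together with (4.2), this gives $y_k=O(1)$ and $t_k=O(1/L)$. Hence the voter at the origin has probabilities $1/K+O(L^{-2})$, and $1/\tau+q_k=\omega/2+O(L^{-2})$. Substituting this back into (4.3), we obtain

$$
y_k=O(1),\qquad t_k=\bar t_k+O(L^{-3}), \tag{4.4}
$$

and, with $y=y(X)$,

$$
\omega(y-y_0)=\sum_l\pi_l\big(p_l^{(1)}-p_l^{(2)}\big)u_l+O(1/L). \tag{4.5}
$$

Now consider any $X$ satisfying (4.4). Up to an error $O(1/L)$, the scores $s_{lk}=\langle v_l,x_k\rangle-\frac12\|x_k\|^2$ are

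$$
\langle u_l,y_1\rangle+L+\beta_l,\qquad\langle u_l,y_2\rangle+L-\beta_l,\qquad\langle u_l,y_k\rangle\quad(k>2). \tag{4.6}
$$

Put $e_l=\ln\sum_ke^{s_{lk}}-\ln(e^{s_{l1}}+e^{s_{l2}})$. For $k>2$, the numbers $Z_{lk}=s_{lk}-s_{l1}+L$ satisfy $\sum_l\pi_lZ_{lk}^2=O(1)$. Treating the cases $Z_{lk}\le L/2$ and $Z_{lk}>L/2$ separately, we get

$$
0\le e_l\le\sum_{k>2}\ln(1+e^{Z_{lk}-L})\le\sum_{k>2}\Big(e^{-L/2}+\frac{4Z_{lk}^2}L\Big).
$$

Hence

$$
\sum_l\pi_le_l=O(1/L). \tag{4.7}
$$

By (4.6),

$$
p_l^{(1)}-p_l^{(2)}=e^{-e_l}\tanh\big(\langle u_l,y\rangle+\beta_l+O(1/L)\big).
$$

Since $(1-e^{-e_l})^2\le e_l$, the first property follows from (4.2), (4.5) and (4.7).

For the second property, define

$$
f_0(t)=\frac1{2\tau}\sum_k\Big\|t_k-\frac{\tau\omega}2\bar t_k\Big\|^2-w_0\ln\sum_ke^{-\|t_k\|^2/2}.
$$

We have $\sum_l\pi_lu_l=0$. Thus (4.6) and (4.7) show that, in the region (4.4),

$$
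\begin{aligned}
F(X)={}&\tfrac12\mathbb E\|v\|^2+f_0(t)-L^{-6}(L+\ln2)\\
&+L^{-6}\Big[\frac\omega4\sum_k\|y_k\|^2-\sum_l\pi_l\ln\cosh\langle u_l,y\rangle+O(1/L)\Big].
\end{aligned}
$$

Without its error term, the bracket is at least $-g(y)$. Equality holds if $y_2=-y_1$ and $y_k=0$ for $k>2$.

Every minimizer of $F$ satisfies (4.4). Every minimizer of $f_0$ satisfies the second relation in (4.4), by the same argument with the remote voters omitted. Every maximizer of $g$ has norm at most $\sqrt\kappa/\omega$, by (4.2). Minimizing the expansion over the region (4.4) therefore proves both claims, with $\Gamma=\min f_0-L^{-6}(L+\ln2)$. $\square$

**Corollary 1** *For every $\kappa>\omega$ there is an unstable system with $\sigma^2\le\kappa$. Hence, for each $\tau$, the bound $2/\tau$ of Theorem 1 cannot be replaced by a larger bound independent of $K$.*

**Proof:**
Take $\kappa'\in(\omega,\kappa)$ and $g(y)=\ln\cosh(\sqrt{\kappa'}y)-\frac\omega2y^2$ on $\mathbb R$. Then $\max g>g(0)$. For large $L$, every minimizer of $F$ has $y(X)\ne0$. Reflection of the first coordinate preserves the system, so it produces a second equilibrium. Finally, $\omega\to2/\tau$ as $K\to\infty$. $\square$

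## 5 Complexity of finding an equilibrium

An unstable system still has equilibria, and one could hope to find one in time polynomial in $\ln(1/\epsilon)$. We show that such a method would solve every problem in the class CLS $=$ PPAD $\cap$ PLS [4]. We use the following result.

**Fact 1** ([5]) *Given a quadratic polynomial with rational coefficients, it is CLS-complete to find a KKT point of its minimization over the unit box.*

Let $\operatorname{clip}$ denote the projection onto $[-1,1]$. Scalar functions are applied to vectors coordinate-wise. To reproduce box constraints, we must approximate $\operatorname{clip}$ with exponential accuracy by few logit voters, all of positive weight.

**Lemma 4** *Given $R\ge1$ and $\epsilon\in(0,1)$, one can compute, in time polynomial in $\ln(2R/\epsilon)$, an odd function*

$$
f(z)=\sum_j\alpha_j\tanh(a_jz+d_j)-z,\qquad\alpha_j,a_j>0,
$$

*with rational coefficients, such that $|f-\operatorname{clip}|\le\epsilon$ on $[-R,R]$ and $f(z)\le2$ for all $z\ge0$.*

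**Proof:**
Let $\ell(s)=1/(1+e^{-s})$, $U=2(R+1)$ and $B\ge2$. Define

$$
\rho(z)=\int_0^U\ell\big(B(z/t-1)\big)\,dt,\qquad I_B=\int_0^2\ell\big(B(1/t-1)\big)\,dt\in[\tfrac12,2].
$$

For $z>0$, the first integrand has integral $I_Bz$ over $[0,2z]$. For $t>2z_+$ it is at most $e^{-B/2}$. Hence

$$
\rho(z)\le I_Bz_++Ue^{-B/2}\quad(z\in\mathbb R),\qquad\rho(z)\ge I_Bz_+\quad(z\le R+1).
$$

Let us discretize the integral uniformly in $z\in\mathbb R$. For $t_*>0$, consider a complex $t$ with $|t-t_*|\le t_*/(8B)$. Then $|\arg t|\le1/(4B)$. Put $\zeta=B(z/t-1)$. If $|z/t|\le2$, then $|\operatorname{Im}\zeta|\le\frac12$. Otherwise $|\operatorname{Re}\zeta|\ge1$. In both cases $|1+e^{-\zeta}|\ge\frac12$. So the integrand is analytic and bounded by 2 on this disk.

Discard $[0,\epsilon/100]$, and split the rest of $[0,U]$ into $O(B\ln(U/\epsilon))$ intervals whose endpoints have ratio at most $1+1/(8B)$. On each interval, the Taylor polynomial of degree $d$ at the midpoint approximates the integrand within $2^{1-d}$. The Gauss–Legendre rule with $d$ nodes has positive weights and is exact for this polynomial. The total quadrature error is therefore at most $2^{2-d}U$.

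Take $B$ and $d$ to be sufficiently large integers of order $\ln(U/\epsilon)$, and divide the quadrature sum by $I_B$. We obtain a positive combination $r(z)$ of functions $\ell(B(z/t_j-1))$ such that

$$
0\le r(z)\le z_++\epsilon/2\quad(z\in\mathbb R),\qquad r(z)\ge z_+-\epsilon/2\quad(z\le R+1).
$$

The number $I_B$ is computed by the same quadrature. The derivative of the integrand in $t$ is at most $(B+1)/t$ in absolute value, uniformly in $z$. Hence the nodes and weights can be rounded to polynomially many digits.

Finally, put $f(z)=r(1+z)-r(1-z)-z$. It has the required form, since $\ell(s)=\frac12+\frac12\tanh(s/2)$. The estimates follow from $\operatorname{clip}(z)=(1+z)_+-(1-z)_+-z$. $\square$

**Theorem 2** *Fix $K\ge2$, a rational $\tau>0$, and $\kappa>2/\tau+2/K$. Finding an $\epsilon$-equilibrium of a system with $\sigma^2/\mu\le\kappa$ is CLS-hard. Here the opinions, cores, weights and $\epsilon$ are rational and given in binary.*

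**Proof:**
By Fact 1, after a change of variables and scaling, it is CLS-hard to find a KKT point of $\frac12\langle Qs,s\rangle-\langle b,s\rangle$ on $[-1,1]^n$, where $Q$ is symmetric, $\|Q\|\le\frac12$ and $\|b\|\le1$. With $M=I-Q$, these points are the solutions of

$$
s=\operatorname{clip}(Ms+b). \tag{5.1}
$$

It suffices to solve (5.1) with residual $9\sqrt n\,\epsilon$, for a suitable $\epsilon\in(0,1)$ of polynomial bit length. Indeed, fix the linear pieces of $\operatorname{clip}$ used by the approximate solution. Minimizing the $\ell_\infty$-residual on these pieces is a linear program. Its value is either zero or at least $2^{-\mathrm{poly}}$, so for small $\epsilon$ it returns an exact solution.

*An equation with logit terms.* Compute a rational matrix $A$ with $\|AA^T-M\|\le\epsilon$. Then $\|A\|\le2$. Denote its rows by $A_i$. Take $f$ from Lemma 4 with $R=11n$, and put

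$$
\begin{aligned}
\mathcal A(y)&=y-A^Tf(Ay+b)\\
&=(I+A^TA)y+A^Tb-\sum_{i,j}\alpha_jA_i\tanh\big(a_j\langle A_i,y\rangle+a_jb_i+d_j\big).
\end{aligned}
$$

Let $z=Ay+b$. If $|z_i|\le1$, then $|f(z_i)|\le2$. If $|z_i|>1$, then $(Ay)_i$ has the sign of $z_i$. In both cases $(Ay)_if(z_i)\le2|(Ay)_i|$. Therefore

$$
\langle\mathcal A(y),y\rangle\ge\|y\|^2-4\sqrt n\,\|y\|. \tag{5.2}
$$

*Reduction of the second moments.* Fix $\kappa'\in(\omega,\kappa)$. Choose a rational $\nu\in(0,\frac1{10}]$ with $4\omega\nu\sum_j\alpha_ja_j\le\kappa'-\omega$. Gaussian elimination gives a rational decomposition

$$
I-\nu(I+A^TA)=\sum_i\gamma_ih_ih_i^T,\qquad\gamma_i>0.
$$

For a large integer $\Lambda$, define $g$ by (4.1) with $y_0=-\nu A^Tb$ and two groups of terms:

$$
(\pi,u,\beta)=\big(\omega\nu\alpha_j/a_j,\;a_jA_i,\;a_jb_i+d_j\big),\qquad(\pi,u,\beta)=\big(\omega\gamma_i\Lambda^2,\;h_i/\Lambda,\;0\big).
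$$

Their second-moment matrices are at most $(\kappa'-\omega)I$ and $\omega I$, respectively. Thus (4.1) holds with $\kappa'$. Writing $t_i=\langle h_i,y\rangle$, we have

$$
-\frac1\omega\nabla g(y)=\nu\mathcal A(y)+\sum_i\gamma_i\big(t_i-\Lambda\tanh(t_i/\Lambda)\big)h_i. \tag{5.3}
$$

Suppose that $\|\nabla g(y)\|\le\omega\nu\epsilon$. The last sum in (5.3) has a nonnegative inner product with $y$. Hence (5.2) gives $\|y\|\le4\sqrt n+1$, and so $\|Ay+b\|\le R$.

Since $|t-\Lambda\tanh(t/\Lambda)|\le|t|^3/(3\Lambda^2)$, we can choose $\Lambda$ of polynomial bit length so that the last sum in (5.3) has norm at most $\nu\epsilon$ on this ball. Then $\|\mathcal A(y)\|\le2\epsilon$. For $s=\operatorname{clip}(Ay+b)$ we get $\|y-A^Ts\|\le2\epsilon(1+\sqrt n)$, and

$$
\|s-\operatorname{clip}(Ms+b)\|\le\|Ay-Ms\|\le9\sqrt n\,\epsilon.
$$

*The electoral system.* Apply Lemma 3 to $g$. The bound $T$ has polynomial bit length. Hence, for some $L$ of polynomial bit length, we have $\sigma^2\le\kappa$, and $\|\nabla F(X)\|\le L^{-4}$ implies $\|\nabla g(y(X))\|\le\omega\nu\epsilon$. Thus every equilibrium of accuracy $L^{-4}/(1+1/\tau)$ yields a solution of (5.1). $\square$

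## 6 Complexity of global minimization

For global minimization, hardness needs neither weights nor high accuracy.

A Label Cover instance consists of a regular graph $(V,E)$ and maps $\phi_{e,a}:[n]\to[n']$, one for each edge $e$ and each endpoint $a$ of $e$. A labeling $i:V\to[n]$ satisfies $e=\{a,a'\}$ if $\phi_{e,a}(i(a))=\phi_{e,a'}(i(a'))$.

**Fact 2** ([8]; see also [3]) *For every $\zeta>0$ there is an integer $d$ with the following property. For every $\gamma>0$, there are constants $n,n'$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds under the following restrictions:*

- *All preimages $\phi_{e,a}^{-1}(j)$ have at most $d$ elements.*
- *For every vertex $a$ and labels $i\ne i'$, the equality $\phi_{e,a}(i)=\phi_{e,a}(i')$ holds for at most a fraction $\gamma$ of the edges at $a$.*
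- *Every set of $\nu|V|$ vertices spans at least $\frac12\nu^2|E|$ edges.*

We need the last restriction only for $\nu$ bounded below by a constant. For $\theta>1$, define

$$
J(t)=\ln\cosh t-\frac{t^2}{2\theta},\qquad J_1(\theta)=\max_rJ(r),\qquad J_2(\theta)=\max_r\mathbb E_\xi J(r\xi).
$$

Then $0\le J_2<J_1$, since $J_1>J(0)$ and a nondegenerate Gaussian is not concentrated on the maximizers of $J$.

**Lemma 5** *Let $\kappa=\theta\omega>\omega$ be the square of a rational number, and let $\epsilon>0$. Consider centrally symmetric families of rational vectors $u_1,\dots,u_N$ with $\frac1N\sum_lu_lu_l^T\preceq\kappa I$, and put*

$$
g(y)=\frac1N\sum_l\ln\cosh\langle u_l,y\rangle-\frac\omega2\|y\|^2.
$$

*If $J_2+2\epsilon<J_1$, it is NP-hard to distinguish $\max g=J_1$ from $\max g\le J_2+2\epsilon$.*

**Proof:**
Take an instance from Fact 2, with parameters chosen below. Let $\mathcal L$ be the space of functions $z(a,s)=\langle b_a,s\rangle$ on $V\times\{\pm1\}^n$ whose coefficients satisfy

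$$
\sum_{i:\,\phi_{e,a}(i)=j}b_a^{(i)}=\sum_{i:\,\phi_{e,a'}(i)=j}b_{a'}^{(i)},\qquad e=\{a,a'\}\in E,\quad j\in[n']. \tag{6.1}
$$

Repeat all points of the domain equally often, so that their number $N$ is a perfect square. Let $\Pi$ be the orthogonal projector of $\mathbb R^N$ onto $\mathcal L$, and let $u_l$ be the columns of $\sqrt{\kappa N}\,\Pi$. These vectors are rational and have second-moment matrix $\kappa\Pi$. They form a symmetric family, because all functions in $\mathcal L$ are odd in $s$. The substitution $z=\sqrt{\kappa N}\,\Pi y$ gives

$$
\max g=\max_{b\text{ satisfying }(6.1)}\;\frac1{|V|}\sum_{a\in V}\varphi_a,\qquad\varphi_a=2^{-n}\sum_sJ(\langle b_a,s\rangle)\le J_1.
$$

If a labeling satisfies all edges, let $b_a$ be $r$ times the coordinate vector of the label of $a$, where $J(r)=J_1$. This gives $\max g=J_1$.

Conversely, suppose that the average of $\varphi_a$ exceeds $J_2+2\epsilon$. Call a vertex *good* if $\varphi_a>J_2+\epsilon$. At least a fraction $\nu=\epsilon/J_1$ of the vertices are good. Since $\varphi_a\le\|b_a\|-\|b_a\|^2/(2\theta)$, a good vertex has $\|b_a\|\le2\theta$.

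Replace the signs in $\varphi_a$ one by one with independent Gaussians. Taylor's formula and $|J'''|\le1$ give $\varphi_a\le J_2+\sum_i|b_a^{(i)}|^3$. Hence a good vertex has $\|b_a\|_\infty\ge\beta:=\epsilon/(4\theta^2)$. For such a vertex, define

$$
S_a=\{i:|b_a^{(i)}|\ge\beta/4\},\qquad S_a'=\{i:|b_a^{(i)}|\ge\beta/(4d)\}.
$$

With $C=64\theta^2/\beta^2$, we have $1\le|S_a|\le C$ and $|S'_a|\le Cd^2$.

Choose first $\zeta=\nu^2/(4C^2)$, which determines $d$, and then $\gamma=\nu^2/(4C^2d^4)$. Consider the edges with two good endpoints on which both maps $\phi_{e,a}$ are injective on the corresponding sets $S_a'$. Their fraction is at least $\frac12\nu^2-\gamma C^2d^4=\frac14\nu^2$.

For such an edge $\{a,a'\}$, take $i$ with $|b_a^{(i)}|\ge\beta$, and let $j=\phi_{e,a}(i)$. The left-hand side of (6.1) is at least $\frac34\beta$ in absolute value. On the right-hand side, at most one index belongs to $S'_{a'}$, and the other indices contribute at most $\frac14\beta$. Thus some $i'\in S_{a'}$ is mapped to $j$.

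Label each good vertex independently by a uniform element of $S_a$. The expected fraction of satisfied edges is at least $\nu^2/(4C^2)=\zeta$. So the instance is not of the second type in Fact 2. $\square$

**Theorem 3** *Fix $K\ge2$, a rational $\tau>0$, and $\kappa>2/\tau+2/K$. There is a constant $\epsilon_0>0$ such that it is NP-hard to approximate $F^*$ within $\epsilon_0\mu$ for systems with equal weights and $\sigma^2/\mu\le\kappa$.*

**Proof:**
Apply Lemma 5 with a rational square $\kappa'\in(\omega,\kappa)$ and $\epsilon=(J_1-J_2)/4$. Embed the resulting function by Lemma 3, with $T=1$. For a sufficiently large constant $L$ we have $\sigma^2\le\kappa$, and the values of $F^*-\frac12\mathbb E\|v\|^2$ in the two cases are separated by a fixed interval of length $\epsilon L^{-6}$. We can take $\epsilon_0=\epsilon L^{-6}/3$. All weights become equal if the voter at the origin is replaced by $(L^6-1)N$ copies. $\square$

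## 7 Two parties with a common core

Let $K=2$, let all weights be equal, and let $c_1=c_2=\mathbb Ev=0$. Now we also allow $\tau=\infty$, so that $\omega=1+2/\tau\ge1$. Write the positions as $a\pm x$. The *gain* over the trivial clustering is

$$
G(a,x)=F(0,0)-F(a+x,a-x)=\mathbb E\ln\cosh\langle v-a,x\rangle-\frac\omega2\big(\|a\|^2+\|x\|^2\big).
$$

For $\tau=\infty$, this is the average log-likelihood ratio of the mixture $\frac12\mathcal N(a+x,I)+\frac12\mathcal N(a-x,I)$ against the best single Gaussian with covariance $I$. Denote

$$
G^*=\sup_{a,x}G(a,x),\qquad G_0^*=\max_xG(0,x).
$$

The second value corresponds to the symmetric mixture, a standard model in the analysis of EM [2].

**Lemma 6** *If $\sigma^2\le(1+\delta)\omega$ with $\delta\ge0$, then*

$$
G(a,x)\le\frac\delta2-\psi\big(\min\{\sqrt\omega\,\|x\|,1\}\big).
$$

**Proof:**
Put $\alpha=\sqrt\omega\|x\|$, $\beta=(1+\delta+\omega\|a\|^2)^{1/2}$ and $s=\alpha\beta$. Then

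$$
\mathbb E\langle v-a,x\rangle^2\le(\sigma^2+\|a\|^2)\|x\|^2\le s^2.
$$

By (1.1) and Jensen's inequality,

$$
G(a,x)\le\ln\cosh s-\tfrac12(\alpha^2+\beta^2-1)+\tfrac\delta2.
$$

Since $\beta\ge1$, we have $\frac12(\alpha^2+\beta^2-1)\ge h(s)$, where $h(s)=\frac12s^2$ for $s\le1$ and $h(s)=s-\frac12$ for $s\ge1$. The function $h-\ln\cosh$ is nondecreasing and coincides with $\psi$ on $[0,1]$. It remains to note that $s\ge\alpha$. $\square$

The next inequality is the basis of our rounding scheme. Its slack will compensate for ignoring the midpoint $a$.

**Lemma 7** *Let $S(z)=3\,\mathbb E_\xi\ln\cosh(z\xi/\sqrt3)-\ln\cosh z$. There is an absolute constant $C_0\ge1$ such that*

$$
(z-\tanh z)^2\le C_0(1+|z|)\,S(z),\qquad z\in\mathbb R.
$$

**Proof:**
Apply Jensen's inequality to $\chi$ under the Gaussian measure weighted by $\xi^2$. Since $\mathbb E_\xi\xi^4=3$, for $z\ne0$ we get

$$
3\,\mathbb E_\xi\ln\cosh(z\xi/\sqrt3)=z^2\,\mathbb E_\xi\big[\xi^2\chi(z^2\xi^2/3)\big]>z^2\chi(z^2)=\ln\cosh z.
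$$

Thus $S(z)>0$. By (1.2), $S(z)=\frac2{135}z^6+O(z^8)$, whereas $(z-\tanh z)^2\le z^6/9$. As $|z|\to\infty$, we have $S(z)/|z|\to\sqrt{6/\pi}-1>0$. So the ratio $(z-\tanh z)^2/((1+|z|)S(z))$ is continuous for $z\ne0$ and bounded near zero and infinity. $\square$

Put $r_0=(2C_0)^{-1/2}$ and $\delta_0=2\psi(r_0)\in(0,1)$. For data with $\sigma^2\le\kappa$, consider the following method.

1. Maximize, over $Y\succeq0$ with $\operatorname{tr}Y\le\kappa$, the function
$$
\mathcal R(Y)=\mathbb E\,\mathbb E_\xi\ln\cosh\big(\xi\sqrt{\langle Yv,v\rangle}\big)-\frac\omega2\operatorname{tr}Y.
$$
2. Draw $\hat x\sim\mathcal N(0,Y)$ and return the positions $\pm\hat x$.

**Theorem 4** *Let $K=2$, $\mu=1$, let the weights be equal, and let both cores be at the mean. Fix $\tau$, rational or infinite, and fix $\kappa>\omega=1+2/\tau$.*

1. *If $\sigma^2\le\omega$, then $G^*=0$, so the trivial clustering is globally optimal.*
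2. *For every $\alpha>\frac13$, it is NP-hard to approximate $G^*$ or $G_0^*$ within the factor $\alpha$ on data with $\sigma^2\le\kappa$.*
3. *On data with $\sigma^2\le\kappa$, the above method can be implemented in time polynomial in the input size and $\ln(1/\epsilon)$, with expected gain at least $\frac13G_0^*-\epsilon$. If in addition $\sigma^2\le(1+\delta_0)\omega$, its expected gain is at least $\frac13G^*-\epsilon$.*

**Proof:**
The first statement is Lemma 6 with $\delta=0$.

For the other two, we estimate the effect of the midpoint. Suppose that $\sigma^2\le(1+\delta_0)\omega$, and take $(a,x)$ with $G(a,x)>0$. Put $r=\|x\|$, $z=\langle v,x\rangle$ and $b=\langle a,x\rangle$. By Lemma 6, $0<\omega r^2\le r_0^2\le\frac12$. Hence $\mathbb Ez^2\le\sigma^2r^2\le1$. Since $(\ln\cosh)''\le1$ and $\omega\|a\|^2\ge b^2/r^2$,

$$
G(a,x)\le G(0,x)-b\,\mathbb E\tanh z-\frac{b^2}2\Big(\frac1{r^2}-1\Big)\le G(0,x)+r^2(\mathbb E\tanh z)^2. \tag{7.1}
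$$

Let us prove the second statement. Take the vectors of Lemma 5 as voters, with $\theta\le1+\delta_0$ and $\theta\omega\le\kappa$. That lemma uses only the value of $\omega$, so it also applies for $\tau=\infty$. The data are symmetric, so $\mathbb E\tanh z=0$, and (7.1) gives $G^*=G_0^*=\max g$. It is therefore enough to show that $J_2/J_1\to\frac13$ as $\theta\downarrow1$.

Put $\delta=1-1/\theta$, so that $J(t)=\frac\delta2t^2-\psi(t)$. Since $\psi(t)/t^2$ increases strictly from zero, the maximizers in the definitions of $J_1$ and $J_2$ tend to zero with $\delta$. By (1.2),

$$
J_1\sim\max_r\Big(\frac{\delta r^2}2-\frac{r^4}{12}\Big)=\frac{3\delta^2}4,\qquad J_2\sim\max_r\Big(\frac{\delta r^2}2-\frac{r^4}4\Big)=\frac{\delta^2}4.
$$

This proves the second statement.

For the third one, note that the expected gain of the method is exactly $\mathcal R(Y)$. By (1.1), $\mathcal R$ is concave. Its evaluation requires the one-dimensional integrals $\mathbb E_\xi\ln\cosh(s\xi)$ with $s^2\le\kappa^2N$. Their integrands are analytic in a strip of inverse polynomial width, so the trapezoidal rule computes them to accuracy $\epsilon$ in time polynomial in $N$ and $\ln(1/\epsilon)$. The ellipsoid method [7] then maximizes $\mathcal R$ to the required accuracy in polynomial time. Polynomially many digits also suffice for the Gaussian sample.

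For every $x$, with $z=\langle v,x\rangle$, we have

$$
3\,\mathcal R\big(\tfrac13xx^T\big)=G(0,x)+\mathbb E\,S(z). \tag{7.2}
$$

A maximizer of $G(0,\cdot)$ satisfies $\omega x=\mathbb E[v\tanh z]$, so $\|x\|^2\le\kappa$ and the matrix $\frac13xx^T$ is feasible. Since $S\ge0$, we obtain $3\max\mathcal R\ge G_0^*$.

Finally, let $\sigma^2\le(1+\delta_0)\omega$ and $G(a,x)>0$. Then $r^2\le r_0^2$, so $\frac13xx^T$ is again feasible. Using $\mathbb Ez=0$, Lemma 7 and the Cauchy–Schwarz inequality, we get

$$
r^2(\mathbb E\tanh z)^2=r^2\big(\mathbb E[z-\tanh z]\big)^2\le r_0^2\,C_0\,(1+\mathbb E|z|)\,\mathbb E\,S(z)\le\mathbb E\,S(z).
$$

By (7.1) and (7.2), $G(a,x)\le3\max\mathcal R$. Since also $\mathcal R(0)=0$, we conclude that $3\max\mathcal R\ge G^*$. $\square$

The gap in the second statement is a positive constant. Hence a polynomial-time method with expected gain at least $\alpha G^*-\epsilon$, for some $\alpha>\frac13$ and arbitrarily small $\epsilon$, would imply NP $\subseteq$ BPP. Barring this inclusion, the ratio $\frac13$ is optimal for unrestricted positions when $\omega<\kappa\le(1+\delta_0)\omega$, and for symmetric positions for every $\kappa>\omega$.
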